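\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[small]{titlesec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Ineq}{\mathrm{Ineq}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ep}{\varepsilon}
\newcommand{\uu}{\underline{u}}
\newcommand{\vv}{\underline{v}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Stable Matching without Alignment:\\
{\large Core Convergence in Unbalanced Random Markets\\ with Smooth Single-Peaked Preferences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When preferences are not aligned, a marriage market can have stable matchings with very different welfare. We show that a small imbalance removes this indeterminacy. Suppose that multidimensional types are drawn independently from compactly supported densities, all partners are acceptable, and each agent's utility is smooth with no critical point other than, possibly, a unique ideal partner. Then the average difference between best and worst stable payoffs vanishes as the difference $k$ between the sizes of the two sides grows, however slowly. Neither taste shocks nor genericity is needed. The proof bounds the conflict between the sides by the inequality among similar agents on one side. If utilities have no critical points and densities are bounded, the expected average difference on the long side is at most $1/(2\sqrt k)+o(1)$, even with bounded i.i.d.\ taste shocks, and the order $1/\sqrt k$ is sharp.
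\end{abstract}

\section{Introduction}

A welfare analysis of stability presupposes that stability determines welfare. Echenique, Root, and Sandomirskiy (2024), henceforth ERS, carry out such an analysis for aligned preferences, where one potential represents the preferences of both sides. They identify the objective that stability optimizes and show that it can treat almost identical agents very unequally. Under alignment, a finite market with strict preferences has a single stable matching, so the classical conflict between the two sides never arises.

Alignment is fragile. In a spatial market, it fails once the two sides weigh the coordinates differently. ERS allow for misalignment due to idiosyncratic shocks, and construct an approximately stable matching near the aligned benchmark. This leaves open whether the exactly stable matchings agree with one another, and what happens when the systematic parts of preferences are in conflict. If stable matchings disagree, welfare depends on who proposes, and agents can gain by misreporting.

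We show that they agree in a broad class of one-to-one markets. Throughout, all partners are acceptable, and the \emph{gap} is the average difference between an agent's best and worst stable payoffs.

Our first result connects the gap to the inequality that ERS emphasize. Let the long side consist of i.i.d.\ agents and exceed the short side by $k$. Divide its types into $N$ groups within which utility functions differ by at most $\ep$. Then the long side's expected gap is at most the expected inequality \emph{within} these groups, plus $\ep+O(N/\ln k)$ (Theorem~\ref{th:general}). The short side may have arbitrary strict preferences, and the size of the market does not enter the bound.

Our main result is core convergence (Theorem~\ref{th:main}). Let types on both sides be drawn from densities on compact Euclidean sets. Let utilities be smooth, with no critical point in the partner's type except possibly a unique ideal point. Then the expected gap, averaged over both sides, tends to zero whenever $k\to\infty$. The preferences of the two sides may be unrelated or opposed, the result holds for every pair of densities, and $k$ may be negligible relative to the market. Examples show that the conclusion can fail in a balanced market, and when agents have two ideal points.

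Two further results complete the picture. In the continuum version of the same model, stable payoffs are unique for all but countably many ratios of the population sizes (Theorem~\ref{th:continuum}). In finite markets with no critical points and bounded densities, the long side's expected gap is at most $1/(2\sqrt k)+o(1)$, with or without bounded i.i.d.\ shocks (Theorem~\ref{th:rate}). This bound is tight up to a factor of five.

\paragraph{Related literature.}
Roth and Peranson (1999) found that the set of stable matchings in the medical match is small. The explanations offered since then mostly rely on one of two assumptions.

The first is independent randomness in rankings. Immorlica and Mahdian (2005) and Kojima and Pathak (2009) use short random lists. Lee (2016), whose payoff-based notion of a small core we adopt, combines common values with independent private values. Menzel (2015) and Ashlagi, Braverman, and Zhao (2023) study logit-type preferences, while Gimbert, Mathieu, and Mauras (2019) and Wang (2026) study models of correlated random preferences. Closest to our work, Ashlagi, Kanoria, and Leshno (2017) prove that one extra agent makes the core small under uniformly random preferences, and examine correlated preferences by simulation. Their conclusion is stronger than ours, since it needs only $k=1$ and concerns the identity of partners. Our main theorem instead treats preferences that are a deterministic function of types. Rheingans-Yoo (2024) shows that localized preferences can produce large cores despite imbalance, and Example~\ref{ex:peaks} uses his idea.

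The second assumption is that at least one side has finitely many types. Generic uniqueness then holds by Ba\"iou and Balinski (2002) and Azevedo and Leshno (2016); see also Sandholtz and Tai (2026). With a continuum of types on both sides, Greinecker and Kah (2021) prove existence, and P\k{e}ski (2011) and ERS analyze aligned markets. We are not aware of an earlier core convergence or generic uniqueness theorem for general non-aligned preferences in this setting.

Our proofs borrow several tools. Bounding an agent's best stable partner by the offers she would receive from outside the market goes back to Knuth, Motwani, and Pittel (1990) and Immorlica and Mahdian (2005), and is applied to unbalanced markets by Cai and Thomas (2022). We use the exponential bound on the number of stable matchings of Karlin, Oveis Gharan, and Weber (2018). Theorem~\ref{th:continuum} adapts the classical decomposition lemma, with small changes of type playing the role of money in Demange and Gale (1985). Lebesgue density points are used in a similar way in optimal transport by Champion, De Pascale, and Juutinen (2008).

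\section{Motivation}\label{sec:motivation}

We begin with a smooth version of the textbook market with two stable matchings. We call the sides men and women. Men's types lie in two disjoint closed intervals $X_1,X_2\subset[0,1]$. Women's types lie in three such intervals $Y_0,Y_1,Y_2$. A couple with $x\in X_a$ and $y\in Y_b$ obtains
\begin{equation}\label{eq:example}
u(x,y)=\frac y{10}+\begin{cases}0.8,& b=a,\\ 0.4,& b=3-a,\\ 0.1,& b=0,\end{cases}
\qquad
v(x,y)=\frac x{10}+\begin{cases}0.4,& b=a,\\ 0.8,& b\ne a,\end{cases}
\end{equation}
for the man and the woman, respectively. Men want a partner with their own index, and women want one with a different index.

Suppose there are $n$ agents on each side, nobody is in $Y_0$, and each of the other four groups has $n/2+o(n)$ members. When men propose one at a time, deferred acceptance stops as soon as the last woman receives her first proposal. No man prefers this woman to his partner. If she is in $Y_a$, all men in $X_a$ must therefore be matched within $Y_a$, so all but $o(n)$ couples have equal indices. When women propose, the same reasoning shows that all but $o(n)$ couples have different indices. Almost every agent has at least $0.3$ at stake in the choice of a stable matching.

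Thus size and smoothness alone do not determine welfare. The argument, however, used the exact equality of the two sides. In a market with rich types, one might expect some submarket to be exactly balanced even when the whole is not, since the boundaries of submarkets are endogenous. Our results show that, under the assumptions below, this has a vanishing effect on payoffs.

\section{Multiplicity and inequality}\label{sec:model}

There are $n$ men and $m=n+k$ women. The women's \textbf{types} $y_1,\dots,y_m$ are independent draws from a distribution $\nu$ on a standard Borel space $Y$. If man $i$ is matched with a woman of type $y$, he obtains $u_i(y)$ and she obtains $v_i(y)$. The functions $u_i,v_i\colon Y\to(0,1]$ are measurable, and single agents obtain $0$. We assume that each $u_i(y)$ has an atomless distribution under $\nu$, so men's preferences are almost surely strict. Women break ties by the men's indices.

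A matching is \textbf{stable} if no man and woman prefer each other to their assignments. Let $U_i^+,U_i^-$ be the best and worst stable payoffs of man $i$, and let $V_j^+,V_j^-$ be those of woman $j$. The \textbf{gaps} are
\[
\Gap_X=\frac1n\sum_i(U_i^+-U_i^-),\quad
\Gap_Y=\frac1m\sum_j(V_j^+-V_j^-),\quad
\Gap=\frac{n\,\Gap_X+m\,\Gap_Y}{n+m}.
\]

\subsection{Conflict between sides and inequality within a side}

An \textbf{$\ep$-partition} is a finite measurable partition of $Y$ such that $|v_i(y)-v_i(y')|\le\ep$ for every man $i$ whenever $y$ and $y'$ lie in the same cell. Women in a cell have nearly the same preferences, although men may rank them in any way. Let $W_j$ be the minimum of $V^+_{j'}$ over the women $j'$ in the cell of $j$, and put
\[
\Ineq=\frac1m\sum_j (V_j^+-W_j).
\]
This measures inequality among similar women in one matching, the women-optimal one.

\begin{theorem}\label{th:general}
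There is an absolute constant $C$ such that, in any market as above with $k\ge2$, and for any $\ep$-partition with $N$ cells,
\begin{equation}\label{eq:general}
\E\Big[\frac1m\sum_j\big(W_j-\ep-V_j^-\big)_+\Big]\le\frac{CN}{\ln k}.
\end{equation}
Consequently, $\E[\Gap_Y]\le\E[\Ineq]+\ep+CN/\ln k$.
\end{theorem}

For large $k$, almost every woman thus has a look-alike whose \emph{best} stable payoff is barely above her own \emph{worst} one. A change of stable matching may reshuffle advantages among similar agents, but it cannot lift an entire group, as it does in Section~\ref{sec:motivation}.

All proofs are in the Appendix. To see the idea, suppose that many women in a cell do badly when men propose, while all of them do well when women propose. We first show that a random newcomer then has a substantial chance of joining the cell and doing badly in every stable matching. Once she has arrived, no further entry of women restores the original situation, so that situation can be likely only at a few market sizes. But an outcome with $k$ single women is statistically almost indistinguishable from one with $k-1$. If the situation were likely at one size, it would be likely at many.

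\subsection{Core convergence}\label{sec:smooth}

Now let $X\subset\R^{d'}$ and $Y\subset\R^d$ be compact. Man $i$ has a type $x_i\in X$, with $u_i=u(x_i,\cdot)$ and $v_i=v(x_i,\cdot)$. The functions $u,v$ are continuously differentiable on $\R^{d'}\times\R^d$ and take values in $(0,1]$ on $X\times Y$. We call preferences \textbf{single-peaked} if, for all $(x,y)\in X\times Y$,
\begin{align*}
\nabla_yu(x,y)=0\quad&\Longrightarrow\quad y\text{ is the unique maximizer of }u(x,\cdot)\text{ on }Y,\\
\nabla_xv(x,y)=0\quad&\Longrightarrow\quad x\text{ is the unique maximizer of }v(\cdot,y)\text{ on }X.
\end{align*}
The condition holds if utility is strictly concave in the partner's type. It also holds if the gradients never vanish. It imposes no relation between $u$ and $v$.

\begin{theorem}\label{th:main}
Let preferences be single-peaked. Draw the types of $n$ men and $m$ women independently from absolutely continuous distributions $\mu$ on $X$ and $\nu$ on $Y$. Then
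\[
\E[\Gap]\to0\qquad\text{as}\qquad|m-n|\to\infty.
\]
\end{theorem}

In particular, the conclusion holds if the two population sizes are independent Poisson variables with a common growing mean.

Smoothness enters as follows. If a woman does much better than a crowd of look-alikes, her partner can usually find one of them whom he slightly prefers and who would accept him. The exception occurs when she is already his ideal. Inequality among similar agents can therefore persist, but uniqueness of the ideal point forces it to take the same form in all stable matchings.

Demange, Gale, and Sotomayor (1987) show that, in a stable mechanism, no agent can misreport so as to do better than his or her best stable payoff. We obtain the following consequence.

\begin{corollary}
In the setting of Theorem~\ref{th:main}, fix a stable mechanism and $\ep>0$. The expected share of agents who can gain more than $\ep$ by a unilateral misreport tends to zero as $|m-n|\to\infty$, even if they know everyone's preferences.
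\end{corollary}

\subsection{Continuum markets}\label{sec:continuum}

Theorem~\ref{th:main} compares the stable matchings of one realized market. We next ask whether their common payoffs have a deterministic limit.

Add to $X$ and $Y$ an isolated point $\varnothing$ that stands for having no partner, and set $u=v=0$ on pairs involving it. A \textbf{matching} is a finite measure $\pi$ on the pairs other than $(\varnothing,\varnothing)$. Its populations $\pi_X,\pi_Y$ are its marginals restricted to $X$ and $Y$. Its \textbf{cutoffs} are
\[
\uu_\pi(x)=\min_{y:\,(x,y)\in\supp\,\pi}u(x,y),\qquad
\vv_\pi(y)=\min_{x:\,(x,y)\in\supp\,\pi}v(x,y),
\]
where an empty minimum is $+\infty$. The matching is \textbf{stable} if no $(x,y)\in X\times Y$ has both $u(x,y)>\uu_\pi(x)$ and $v(x,y)>\vv_\pi(y)$. This is the notion used by Greinecker and Kah (2021) and ERS.

Any measure dominated by a stable matching is stable. Weak limits of stable matchings are also stable, because each point in the support of the limit is a limit of points in the supports. In particular, stable matchings exist as limits of finite ones.

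\begin{theorem}\label{th:continuum}
Let preferences be single-peaked and let $\mu,\nu$ be absolutely continuous. For all but countably many $s>0$, all stable matchings of the populations $(\mu,s\nu)$ induce the same joint distribution of type and payoff on each side.
\end{theorem}

For such $s$, the stable payoff distributions of any sequence of finite markets converging to $(\mu,s\nu)$ have the same limit, whether or not the markets are random. Exceptional values do occur: $s=1$ is one in Section~\ref{sec:motivation}. Theorem~\ref{th:main} applies at these values too, so it cannot be deduced from uniqueness in the continuum.

\subsection{Rates and idiosyncratic shocks}

When no man is satiated, we can determine how much imbalance is needed. We can also allow for taste shocks. Let the utilities of man $i$ and woman $j$ from their match be
\[
u(x_i,y_j)+\xi_{ij}\qquad\text{and}\qquad v(x_i,y_j)+\eta_{ij},
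\]
where $u,v$ are continuously differentiable and $X,Y$ are compact. The shocks are independent of each other and of types. The $\xi_{ij}$ share one bounded distribution and the $\eta_{ij}$ share another; either may be identically zero. Total utilities are scaled to lie in $(0,1]$.

\begin{theorem}\label{th:rate}
Suppose that $\nabla_yu\ne0$ on $X\times Y$ and that women's types are i.i.d.\ with density at most $M$.
\begin{enumerate}
\item For any $x_1,\dots,x_n\in X$ and any $k=m-n\ge1$,
\[
\E[\Gap_Y]\le\frac1{2\sqrt k}+\delta_m,
\]
where $\delta_m\to0$ depends only on $u,v,X,Y,M$ and the shock distributions. Without shocks, $\delta_m=O\big((\ln m/m)^{1/(d+2)}\big)$.
\item Suppose also that $\nabla_xv\ne0$ on $X\times Y$ and that men's types are drawn independently from a bounded density. If $k\to\infty$ and $m/n$ stays bounded, then $\E[\Gap_X]\to0$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{pr:sharp}
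Take the preferences \eqref{eq:example} without shocks. For every fixed $k\ge1$, there are men's types and uniformly bounded densities of women's types, both depending on $m$, such that $\liminf_{m\to\infty}\E[\Gap_Y]\ge1/(10\sqrt k)$.
\end{proposition}

To guarantee an expected gap of at most $\ep$ on the long side in all large markets of this kind, an imbalance of order $\ep^{-2}$ is therefore both necessary and sufficient.

\section{Spatial markets and further examples}

Consider the spatial market of ERS, but let the sides measure distance differently. Up to positive affine transformations,
\[
u(x,y)=-(x-y)^\top A\,(x-y),\qquad v(x,y)=-(x-y)^\top B\,(x-y),
\]
with $A$ and $B$ positive definite. Unless they are proportional, there are vectors $z,z'$ such that $z$ is shorter under $A$ and longer under $B$. Men at $0$ and $z+z'$ and women at $z$ and $z'$ then form a preference cycle, so no potential exists. Preferences are nevertheless single-peaked, and Theorems~\ref{th:main} and~\ref{th:continuum} apply to any compactly supported densities. The same is true if the matrices and ideal points vary smoothly with an agent's type.

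A second peak changes the conclusion.

\begin{example}[Two ideal points]\label{ex:peaks}
A type is a location in $[0,1]$ and a label in $\{1,2\}$, drawn uniformly; the type space can be viewed as two intervals in $\R$. A man at $z$ obtains $1-(z-z')^2/2$ from a woman at $z'$, whatever her label. She obtains $z/10+0.4$ if their labels agree and $z/10+0.8$ otherwise. With $m=2n$, the expected gap $\E[\Gap_Y]$ stays bounded away from zero as $n\to\infty$; see Appendix~\ref{app:examples}. Hence single-peakedness cannot be dropped from Theorem~\ref{th:main}, and the inequality term cannot be dropped from Theorem~\ref{th:general}.
\end{example}

\subsection{Discussion}

\emph{Empirical specifications:} Suppose that a type consists of attributes and a nonzero vector of taste coefficients, and that utility is linear in the partner's attributes. Then the gradients never vanish. The same holds in the school choice model of ERS, with one seat per school, if match quality is smooth and vertical quality is a separate coordinate with positive marginal utility. With compact type spaces, bounded densities, and bounded i.i.d.\ shocks, Theorem~\ref{th:rate} covers both cases. Average welfare computed from any one stable matching then approximates that of all the others, provided that the market is large, $k$ is large, and $m/n$ is bounded.

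\medskip
\emph{Limits of the results:} Our theorems concern payoffs, and do not say that most agents have a unique stable partner. Theorem~\ref{th:main} comes with no rate, and we do not know whether the logarithm in Theorem~\ref{th:general} is necessary. The densities in Proposition~\ref{pr:sharp} vary with the market size. Whether a single extra agent suffices for \emph{fixed} densities remains open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Ashlagi, I., M. Braverman, and G. Zhao (2023). Welfare distribution in two-sided random matching markets. arXiv:2302.08599.
\item Ashlagi, I., Y. Kanoria, and J. Leshno (2017). Unbalanced random matching markets: The stark effect of competition. \emph{J. Polit. Econ.} 125.
\item Azevedo, E. and J. Leshno (2016). A supply and demand framework for two-sided matching markets. \emph{J. Polit. Econ.} 124.
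\item Ba\"iou, M. and M. Balinski (2002). The stable allocation (or ordinal transportation) problem. \emph{Math. Oper. Res.} 27.
\item Cai, L. and C. Thomas (2022). The short-side advantage in random matching markets. \emph{SOSA}.
\item Champion, T., L. De Pascale, and P. Juutinen (2008). The $\infty$-Wasserstein distance: Local solutions and existence of optimal transport maps. \emph{SIAM J. Math. Anal.} 40.
\item Demange, G. and D. Gale (1985). The strategy structure of two-sided matching markets. \emph{Econometrica} 53.
\item Demange, G., D. Gale, and M. Sotomayor (1987). A further note on the stable matching problem. \emph{Discrete Appl. Math.} 16.
\item Echenique, F., J. Root, and F. Sandomirskiy (2024). Stable matching as transport: A welfarist perspective on market design. arXiv:2402.13378.
\item Efron, B. (1965). The convex hull of a random set of points. \emph{Biometrika} 52.
\item Gimbert, H., C. Mathieu, and S. Mauras (2019). Two-sided matching markets with correlated random preferences. arXiv:1904.03890.
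\item Greinecker, M. and C. Kah (2021). Pairwise stable matching in large economies. \emph{Econometrica} 89.
\item Immorlica, N. and M. Mahdian (2005). Marriage, honesty, and stability. \emph{SODA}.
\item Karlin, A., S. Oveis Gharan, and R. Weber (2018). A simply exponential upper bound on the maximum number of stable matchings. \emph{STOC}.
\item Knuth, D., R. Motwani, and B. Pittel (1990). Stable husbands. \emph{Random Structures Algorithms} 1.
\item Kojima, F. and P. Pathak (2009). Incentives and stability in large two-sided matching markets. \emph{Amer. Econ. Rev.} 99.
\item Lee, S. (2016). Incentive compatibility of large centralized matching markets. \emph{Rev. Econ. Stud.} 84.
\item Menzel, K. (2015). Large matching markets as two-sided demand systems. \emph{Econometrica} 83.
\item P\k{e}ski, M. (2011). Smooth stable matching. Working paper.
\item Rheingans-Yoo, R. (2024). Large random matching markets with localized preference structures can exhibit large cores. \emph{Games Econ. Behav.}
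\item Roth, A. and E. Peranson (1999). The redesign of the matching market for American physicians. \emph{Amer. Econ. Rev.} 89.
\item Roth, A. and M. Sotomayor (1990). \emph{Two-Sided Matching}. Cambridge University Press.
\item Sandholtz, W. and A. Tai (2026). Continuity of stable marriage correspondences. arXiv:2610.17460.
\item Wang, B. (2026). Random matching markets with correlated preferences. arXiv:2603.24526.
\end{list}}

\appendix
\section{Proofs}

\subsection{Adding one woman}

We use four facts about finite markets with strict preferences. The first three are in Chapter~2 of Roth and Sotomayor (1990). The fourth is the main theorem of Karlin, Oveis Gharan, and Weber (2018).
\begin{itemize}
\item[(F1)] Men-proposing deferred acceptance yields the men-optimal stable matching, with payoffs $U_i^+$ and $V_j^-$. The women-optimal matching has payoffs $U_i^-$ and $V_j^+$.
\item[(F2)] The same agents are single in all stable matchings, even if some partners are unacceptable.
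\item[(F3)] Adding a woman weakly lowers $V_j^+$ for every other woman $j$.
\item[(F4)] There is an absolute constant $K\ge1$ such that a market with complete lists and $m$ agents on each side has at most $K^m$ stable matchings.
\end{itemize}
The bound in (F4) also holds with fewer men than women. Add dummy men whom all women rank last. Each stable matching then extends to a stable matching of the larger market, by matching the single women stably to the dummies.

Fix the men and an infinite i.i.d.\ sequence of women. For $l\ge n$, \emph{market $l$} contains the first $l$ women. Let $Z_l\in Y^n$ list the types of the partners of men $1,\dots,n$ in its men-optimal matching. For $z\in Y^n$, define
\[
o_z(y)=\max\{v_i(y):u_i(y)>u_i(z_i)\},\qquad
R(z)=\{y:u_i(y)<u_i(z_i)\text{ for all }i\},
\]
where an empty maximum is $0$. Thus $o_z(y)$ is the best offer available to an outsider of type $y$.

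\begin{lemma}\label{lm:newcomer}
In market $l+1$, the best stable payoff of woman $l+1$ is at most $o_{Z_l}(y_{l+1})$.
\end{lemma}
\begin{proof}
Suppose that some stable matching gives her more. Let her declare unacceptable every man whose value to her is at most $o_{Z_l}(y_{l+1})$. That matching remains stable, and she is matched in it. The men-optimal matching of market $l$, with her left single, is now stable too, since no acceptable man prefers her to his partner. This contradicts (F2).
\end{proof}

The next computation parallels the identity of Efron (1965) for random convex hulls.

\begin{lemma}\label{lm:tv}
Let $l>n$. Conditionally on $Z_l=z$, the types of the $l-n$ single women are i.i.d.\ with distribution $\nu(\,\cdot\mid R(z))$. Moreover, for every measurable $g\colon Y^n\to[0,1]$,
\[
\big|\E g(Z_l)-\E g(Z_{l-1})\big|\le\frac1{2\sqrt{l-n}}.
\]
\end{lemma}
\begin{proof}
Let $S$ be the set of $z$ for which matching each man $i$ with $z_i$ is men-optimal in the market whose only women are $z_1,\dots,z_n$. An injection $\sigma$ from men to women is the men-optimal matching of market $l$ if and only if $z=(y_{\sigma(i)})_i$ lies in $S$ and all other women have types in $R(z)$. Indeed, single women receive no proposals in deferred acceptance, so deleting them does not change the run. Conversely, adding women from $R(z)$ does not change it either.

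This proves the first claim. With $r(z)=\nu(R(z))$, it also shows that, for every $l\ge n$, the distribution of $Z_l$ is
\[
P_l(dz)=\frac{l!}{(l-n)!}\,r(z)^{l-n}\,\mathbf 1_S(z)\,\nu^{\otimes n}(dz).
\]
Hence $dP_l/dP_{l-1}=lr/(l-n)$. Since $P_{l+1}$ has mass one, $\int r\,dP_l=(l+1-n)/(l+1)$. Therefore
\[
\int\Big(\frac{dP_l}{dP_{l-1}}-1\Big)^2dP_{l-1}=\frac l{l-n}\cdot\frac{l+1-n}{l+1}-1\le\frac1{l-n}.
\]
By the Cauchy--Schwarz inequality, the total variation distance between $P_l$ and $P_{l-1}$ is at most $1/(2\sqrt{l-n})$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}

Fix a cell $B$ and a level $t\in[0,1]$. Let $H_l$ be the event that, in market $l$, every woman with type in $B$ has $V_j^+>t+\ep$. Define
\[
\phi=\frac1m\#\{j\le m:y_j\in B,\ V_j^-\le t\},\qquad
\lambda(z)=\nu\{y\in B:o_z(y)\le t+\ep\},
\]
where $\phi$ refers to market $m$. The left side of \eqref{eq:general} equals $\sum_B\int_0^1\E[\phi\mathbf 1_{H_m}]\,dt$. It therefore suffices to show that $\E[\phi\mathbf 1_{H_m}]\le C/\ln k$.

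\medskip\noindent\emph{Step 1: if many women in $B$ do badly, so may a newcomer.} We claim that, for $c,\theta\in(0,1]$,
\begin{equation}\label{eq:step1}
\P\big(\phi\ge c,\ \lambda(Z_m)<\theta\big)\le(4K)^m\theta^{cm}.
\end{equation}
On this event, choose a set $L$ of $\lceil cm\rceil$ women with types in $B$ and $V_j^-\le t$. Let $I$ be the set of men whose men-optimal partner is outside $L$. The men-optimal matching restricts to a stable matching $\tau$ of the submarket formed by $I$ and the women outside $L$. Put
\[
G(\tau)=\big\{y\in B:\text{ no }i\in I\text{ has both }u_i(y)>u_i(y_{\tau(i)})\text{ and }v_i(y)>t+\ep\big\}.
\]
By stability in the full market, all women in $L$ have types in $G(\tau)$. A man outside $I$ is worth at most $t$ to some type in $B$, hence at most $t+\ep$ to all of $B$. So $G(\tau)=\{y\in B:o_{Z_m}(y)\le t+\ep\}$, and $\nu(G(\tau))<\theta$.

Now fix sets $L$ and $I$ with $|L|=\lceil cm\rceil$ and $|I|\le m-|L|$, and condition on the types of the women outside $L$. This determines the submarket, which has at most $K^m$ stable matchings $\tau$ by (F4). The types in $L$ are still i.i.d.\ from $\nu$. For each $\tau$ with $\nu(G(\tau))<\theta$, they all fall in $G(\tau)$ with probability at most $\theta^{cm}$. There are at most $2^{m+n}\le4^m$ pairs $(L,I)$, so a union bound gives \eqref{eq:step1}.

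\medskip\noindent\emph{Step 2: summing over market sizes.} Let $b_l=\E[\lambda(Z_l)\mathbf 1_{H_l}]$. By (F3), $H_{l+1}\subset H_l$. By Lemma~\ref{lm:newcomer}, $H_{l+1}$ fails whenever $y_{l+1}\in B$ and $o_{Z_l}(y_{l+1})\le t+\ep$. Thus $b_l\le\P(H_l)-\P(H_{l+1})$, and
\begin{equation}\label{eq:step2}
\sum_{l\ge n}b_l\le1.
\end{equation}

\medskip\noindent\emph{Step 3: comparing neighboring sizes.} Let $h_l(z)$ be the probability that all women in $B$ have $V_j^+>t+\ep$ when the women are $z_1,\dots,z_n$ together with $l-n$ independent draws from $\nu(\,\cdot\mid R(z))$. Set $h_l(z)=0$ if $l>n$ and $\nu(R(z))=0$. By (F3), $h_l\le h_{l-1}$. Both parts of Lemma~\ref{lm:tv} now give, for $l>n$,
\[
b_l=\E[\lambda(Z_l)h_l(Z_l)]\le\E[\lambda(Z_{l-1})h_l(Z_{l-1})]+\frac1{2\sqrt{l-n}}\le b_{l-1}+\frac1{2\sqrt{l-n}}.
\]
Let $J=\lfloor k^{1/4}\rfloor\le k/2$. Each of $b_m,\dots,b_{m-J+1}$ is at least $b_m-J/\sqrt k$. By \eqref{eq:step2},
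\[
b_m\le1/J+J/\sqrt k\le3k^{-1/4}.
\]

\medskip\noindent\emph{Conclusion.} Take $\theta=k^{-1/8}$ and $c=8\ln(8K)/\ln k$. If $c>1$, then $\phi\le c$ and we are done. Otherwise, the right side of \eqref{eq:step1} equals $2^{-m}\le2^{-k}$. Markov's inequality gives $\P(H_m,\ \lambda(Z_m)\ge\theta)\le b_m/\theta\le3k^{-1/8}$. Hence
\[
\E[\phi\mathbf 1_{H_m}]\le c+2^{-k}+3k^{-1/8}\le C/\ln k.
\]
The last assertion of the theorem follows from $V_j^+-V_j^-=(V_j^+-W_j)+\ep+(W_j-\ep-V_j^-)$. \qed

\subsection{Two lemmas on continuum markets}

In this subsection preferences are single-peaked. Each lemma also has a mirror version, obtained by exchanging the sides.

\begin{lemma}\label{lm:strict}
Let $\pi$ be stable. For Lebesgue-almost every $x\in X$, the following holds for all $y\in Y$. If $u(x,y)>\uu_\pi(x)$, then $v(x,y)\le\vv_\pi(y)$, and the inequality is strict unless $\nabla_xv(x,y)=0$.
\end{lemma}
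\begin{proof}
The weak inequality is stability. For rational $q$, the set $X_q=\{\uu_\pi\le q\}$ is compact. By the Lebesgue density theorem, almost every $x$ is a density point of each $X_q$ that contains it. Fix such an $x$ and choose a rational $q$ with $\uu_\pi(x)<q<u(x,y)$. All $\tilde x\in X_q$ near $x$ satisfy $u(\tilde x,y)>\uu_\pi(\tilde x)$, hence $v(\tilde x,y)\le\vv_\pi(y)$. If $\nabla_xv(x,y)\ne0$, the set $\{\tilde x:v(\tilde x,y)>v(x,y)\}$ has density $1/2$ at $x$. It therefore contains points of $X_q$ arbitrarily close to $x$, which gives $v(x,y)<\vv_\pi(y)$.
\end{proof}

\begin{lemma}\label{lm:opposed}
Let $\rho,\rho'$ be mutually singular stable matchings such that $\rho_X$ is absolutely continuous and $\rho_Y\le\rho'_Y$. For $\rho$-almost every $(x,y)$ with $x\in X$,
\[
u(x,y)>\uu_{\rho'}(x)\quad\Longrightarrow\quad y\in Y\ \text{ and }\ v(x,y)<\vv_{\rho'}(y).
\]
\end{lemma}
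\begin{proof}
The premise gives $u(x,y)>0$, so $y\in Y$. By Lemma~\ref{lm:strict}, it remains to show that $\rho$ vanishes on
\[
E=\{(x,y)\in X\times Y:\nabla_xv(x,y)=0,\ v(x,y)=\vv_{\rho'}(y)\}.
\]
By single-peakedness, the compact set $\{\nabla_xv=0\}\cap(X\times Y)$ is the graph of a continuous map $y\mapsto\beta(y)$, where $\beta(y)$ is the unique ideal partner of $y$. Cutoffs are lower semicontinuous, so $E$ is the part of this graph above a Borel set $Y'$.

For $y\in Y'$, the cutoff $\vv_{\rho'}(y)$ is the highest possible payoff, so the only partner of $y$ in $\supp\,\rho'$ is $\beta(y)$. Thus $\rho'|_E$ has $Y$-marginal $\rho'_Y|_{Y'}$. The $Y$-marginal of $\rho|_E$ is at most $\rho_Y|_{Y'}\le\rho'_Y|_{Y'}$. A measure on the graph is determined by this marginal, so $\rho|_E\le\rho'$. Mutual singularity gives $\rho(E)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Suppose that $\E[\Gap]$ stays bounded away from zero along a sequence of markets with $|m-n|\to\infty$. By symmetry and by passing to a subsequence, assume that $m>n$ and $n/m\to a\in[0,1]$. A level set of $u(x,\cdot)$ in $Y$ contains at most one critical point, so it is Lebesgue-null. Theorem~\ref{th:general} thus applies conditionally on the men.

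For each $\ep\in\{1,\frac12,\frac13,\dots\}$, fix a finite partition of $Y$ into cells of diameter at most $\ep$ on which every $v(x,\cdot)$ varies by at most $\ep$. Let $D_\ep$ be the random variable inside the expectation in \eqref{eq:general}. Then $\E D_\ep\to0$. Along a further subsequence, almost surely, $D_\ep\to0$ for all these $\ep$, and
\[
\frac1m\sum_i\delta_{x_i}\to a\mu,\qquad\frac1m\sum_j\delta_{y_j}\to\nu.
\]
Fix such a realization. We show that $\Gap\to0$, which gives a contradiction by bounded convergence.

Represent finite matchings by placing mass $1/m$ on each couple and each single agent. Let $(\pi,\pi')$ be any weak limit point of the men-optimal and women-optimal matchings. By compactness and (F1), it suffices to prove that $\int u\,d\pi=\int u\,d\pi'$ and $\int v\,d\pi=\int v\,d\pi'$.

\medskip\noindent\emph{Step 1: $\pi+\pi'$ is stable.} Otherwise, there are $(x,y)$ and $\gamma>0$ such that
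\[
\uu_{\pi+\pi'}(x)<u(x,y)-\gamma,\qquad \vv_{\pi+\pi'}(y)<v(x,y)-\gamma.
\]
Work along the subsequence defining $(\pi,\pi')$. The first inequality provides men $i$ with $x_i\to x$ and $U_i^-<u(x,y)-\gamma$. The second shows that, for each neighborhood $O'$ of $y$, the share of women with $y_j\in O'$ and $V_j^-<v(x,y)-\gamma$ is eventually bounded away from zero.

There is a fixed neighborhood $O$ of $y$ such that, eventually, man $i$ prefers every woman in $O$ to his women-optimal partner and is worth at least $v(x,y)-\gamma/3$ to her. By stability, all women in $O$ have $V_j^+\ge v(x,y)-\gamma/3$. Choose $O'$ and $\ep<\gamma/3$ so that every cell meeting $O'$ lies in $O$. A non-vanishing share of women then have $W_j-\ep-V_j^-\ge\gamma/3$. This contradicts $D_\ep\to0$.

\medskip\noindent\emph{Step 2: payoffs coincide.} Let $\rho=\pi-\pi\wedge\pi'$ and $\rho'=\pi'-\pi\wedge\pi'$. These are mutually singular stable matchings with the same absolutely continuous populations, and $\rho+\rho'$ is stable by Step~1.

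Suppose that $x\in X$ and $u(x,y)>\uu_{\rho'}(x)$ on a set of positive $\rho$-measure. For almost every such pair, Lemma~\ref{lm:opposed} gives $v(x,y)<\vv_{\rho'}(y)$, and this cutoff is finite because $\rho_Y=\rho'_Y$. So $x$ is not the ideal partner of $y$, and $\nabla_xv(x,y)\ne0$. Since $u(x,y)>\uu_{\rho+\rho'}(x)$, Lemma~\ref{lm:strict} applied to $\rho+\rho'$ yields
\[
v(x,y)<\vv_{\rho+\rho'}(y)\le\vv_\rho(y).
\]
This is impossible on $\supp\,\rho$. Hence
\[
\int u\,d\rho\le\int\uu_{\rho'}\,d\rho_X=\int\uu_{\rho'}\,d\rho'_X\le\int u\,d\rho'.
\]
The argument is symmetric in the two matchings and in the two sides. Adding back $\pi\wedge\pi'$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:continuum}}

Let $s<s'$, and let $\pi$ and $\pi'$ be any stable matchings of $(\mu,s\nu)$ and $(\mu,s'\nu)$. We show that, for every Borel $A\subset X$ and every $t\in\R$,
\begin{equation}\label{eq:monotone}
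\pi(x\in A,\ u>t)\le\pi'(x\in A,\ u>t).
\end{equation}
Remove $\pi\wedge\pi'$ to obtain mutually singular stable matchings $\rho,\rho'$, with $\rho_X=\rho'_X$ and $\rho'_Y=\rho_Y+(s'-s)\nu$. Put
\[
P=\{x\in X:\uu_\rho(x)>\uu_{\rho'}(x)\},\qquad Q=\{y\in Y:\vv_{\rho'}(y)>\vv_\rho(y)\}.
\]
By Lemma~\ref{lm:opposed}, $\rho$-almost every pair with $x\in X$ and $u(x,y)>\uu_{\rho'}(x)$ has $y\in Q$. This includes almost every pair with $x\in P$, so $\rho_X(P)\le\rho_Y(Q)$. The mirror version of the lemma, with the matchings exchanged, gives $\rho'_Y(Q)\le\rho'_X(P)$. Together these imply $\rho'_Y(Q)\le\rho_Y(Q)$, so $\nu(Q)=0$.

It follows that $u(x,y)\le\uu_{\rho'}(x)$ for $\rho$-almost every pair with $x\in X$. Therefore
\[
\rho(x\in A,\ u>t)\le\rho_X(A\cap\{\uu_{\rho'}>t\})\le\rho'(x\in A,\ u>t),
\]
which proves \eqref{eq:monotone}.

Fix $A$ and $t$, and consider the interval spanned by $\pi(x\in A,\ u>t)$ as $\pi$ ranges over the stable matchings at $s$. By \eqref{eq:monotone}, these intervals have disjoint interiors for different $s$, so all but countably many are points. Let $A$ range over intersections of $X$ with rational boxes, and $t$ over the rationals. These countably many sets determine the joint distribution of men's types and payoffs. For women, exchange the sides and rescale the market to $(\mu/s,\nu)$. \qed

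\subsection{Proof of Theorem~\ref{th:rate}}

Absorbing constants into $u$ and $v$, assume that both shock distributions have essential supremum $0$. Then $u$ and $v$ lie in $(0,1]$ on $X\times Y$. Below, $C$ denotes constants that depend only on $u,v,X,Y$ and the density bounds.

For $T\in\R^n$ and $y\in\R^d$, call man $i$ \emph{eligible} at $(y;T)$ if $u(x_i,y)>T_i$. Let $F_q(y;T)$ be the $q$-th largest value of $v(x_i,y)$ among eligible men, truncated to $[0,1]$. Set it to $0$ if fewer than $q$ men are eligible. We write $T+h$ for the vector with coordinates $T_i+h$.

\begin{lemma}\label{lm:geometry}
For all men's types, all $T$, all $q\ge1$, and all $h>0$,
\[
\int_Y\big(F_{2dq}(y;T)-F_q(y;T+h)\big)_+\,dy\le Ch.
\]
\end{lemma}
\begin{proof}
By compactness, there are $c,r>0$ with the following property. For each $(x,y)\in X\times Y$, one of the $2d$ signed coordinate vectors $e$ satisfies $u(x,y+se)\ge u(x,y)+cs$ for all $s\in[0,r]$. Let $\Lambda$ be a Lipschitz constant for all $v(x,\cdot)$ on the $r$-neighborhood of $Y$. Put $s=h/c$, $J=\lfloor r/s\rfloor$, and $f=F_q(\,\cdot\,;T+h)$. We may assume $J\ge1$, as the claim is trivial otherwise.

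If $2dq$ men are eligible at $(y;T)$ with $y\in Y$, then $q$ of the top $2dq$ share a direction $e$. They are eligible at $(y+lse;T+h)$ for $l=1,\dots,J$. The integrand is therefore at most $\sum_eD_e(y)$, where
\[
D_e(y)=\Big(\min_{1\le l\le J}\big[f(y+lse)+\Lambda ls\big]-f(y)\Big)_+.
\]
Fix $e$ and $y\in\R^d$. Let $g_l=f(y+lse)+\Lambda ls$ and $G_l=\min_{l\le l'\le J}g_{l'}$. For $0\le l<J$,
\[
D_e(y+lse)\le(G_{l+1}-g_l)_+=G_{l+1}-G_l.
\]
Hence $\sum_{l<J}D_e(y+lse)\le1+\Lambda r$. Integrating over the $r$-neighborhood of $Y$ gives $J\int_YD_e\le C$. Finally, $J\ge cr/(2h)$.
\end{proof}

Fix $h\in(0,1)$. Partition $Y$ into $N\le Ch^{-d}$ cells on which every $u(x,\cdot)$ and $v(x,\cdot)$ varies by at most $h$, and choose a point $y_B$ in each cell $B$. Call a pair $(i,j)$ \emph{lucky} if $\xi_{ij}>-h$ and $\eta_{ij}>-h$. This has some probability $p>0$. Let $q$ be the least positive integer with $(1-p)^q\le h$; without shocks, $q=1$. Given $T$, define
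\[
\overline F_B=F_{2dq}(y_B;T-2h),\qquad\underline F_B=F_q(y_B;T+2h).
\]
For $y\in B$, we have $\overline F_B\le F_{2dq}(y;T-3h)+h$ and $\underline F_B\ge F_q(y;T+3h)-h$. Lemma~\ref{lm:geometry} and the density bound give, for every $T$,
\begin{equation}\label{eq:bracket}
\sum_B\nu(B)\,(\overline F_B-\underline F_B)_+\le Ch.
\end{equation}

\medskip\noindent\emph{Proof of part 1.}
Treat $w=(y,(\xi_i,\eta_i)_{i\le n})$ as a woman's type. The level sets of $u(x,\cdot)$ in $Y$ are null, so the assumptions of Section~\ref{sec:model} hold. Let $g(z)=\E_w[o_z(w)]$. Exchangeability of the women, Lemma~\ref{lm:newcomer}, and Lemma~\ref{lm:tv} give
\begin{equation}\label{eq:upper}
\E\Big[\frac1m\sum_jV_j^+\Big]\le\E g(Z_{m-1})\le\E g(Z_m)+\frac1{2\sqrt k}.
\end{equation}
It remains to compare $g(Z_m)$ with the average of $V_j^-$. For thresholds $T$ and a set $I$ of men, define
\[
o_{T,I}(w)=\max\{v(x_i,y)+\eta_i:\ i\in I,\ u(x_i,y)+\xi_i>T_i\},
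\]
and write $o_T$ when $I$ contains all men.

We first show that a few men account for almost all of $o_T$. For each cell $B$, include in $I(T)$ the top $2dq$ men eligible at $(y_B;T-2h)$ and the top $q$ men eligible at $(y_B;T+2h)$, taking all eligible men if there are fewer. Then $|I(T)|\le L:=(2d+1)qN$.

Consider a woman with $y\in B$. A man outside $I(T)$ who contributes to $o_T(w)$ is eligible at $(y_B;T-2h)$, so he is worth at most $\overline F_B+h$ to her. If $\underline F_B>0$, then with probability at least $1-h$ she forms a lucky pair with one of the $q$ men defining $\underline F_B$. In that case $o_{T,I(T)}(w)\ge\underline F_B-2h$, an inequality that is trivial when $\underline F_B=0$. By \eqref{eq:bracket},
\[
\E_w\big[o_T(w)-o_{T,I(T)}(w)\big]\le4h+\sum_B\nu(B)(\overline F_B-\underline F_B)_+\le Ch.
\]

Next, round each $T_i$ up to the nearest quantile of $u(x_i,y)+\xi_i$ of order $1/m,\dots,(m-1)/m$, or to $+\infty$. This lowers $o_{T,I(T)}$ pointwise, and lowers its mean by at most $L/m$. The resulting functions belong to a deterministic family $\mathcal F$ of at most $(nm)^L\le m^{2L}$ functions with values in $[0,1]$. Hoeffding's maximal inequality gives
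\[
\E\max_{f\in\mathcal F}\Big(\E_wf(w)-\frac1m\sum_jf(w_j)\Big)\le\sqrt{\frac{\ln|\mathcal F|}{2m}}\le\sqrt{\frac{L\ln m}m}.
\]
Now take $T=(U_i^+)_i$. Then $g(Z_m)=\E_wo_T(w)$, while stability gives $V_j^-\ge o_T(w_j)$ for every $j$. We conclude that
\[
\E g(Z_m)-\E\Big[\frac1m\sum_jV_j^-\Big]\le Ch+\frac Lm+\sqrt{\frac{L\ln m}m}.
\]
Let $\delta_m$ be the infimum of the right side over $h$. Since $L$ does not depend on $m$ or $n$, we have $\delta_m\to0$. Without shocks, $L\le Ch^{-d}$, and $h=(\ln m/m)^{1/(d+2)}$ gives the stated rate. Combining this with \eqref{eq:upper} proves part~1.

\medskip\noindent\emph{Proof of part 2.}
Fix $h$ and repeat the construction preceding \eqref{eq:bracket} with the sides exchanged. There are now $N$ cells $A\subset X$ with chosen points $x_A$. Woman $j$ is eligible at $(x;T)$ if $v(x,y_j)>T_j$, and eligible women are ranked by $u(x,y_j)$. Take $T=(V_j^+)_j$. We discard three sets of men.

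First, discard those whose men-optimal partner $j$ has $V_j^+-V_j^-\ge h$. There are at most $m\,\Gap_Y/h$ of them. For a remaining man in $A$, this partner satisfies $v(x_A,y_j)\ge V_j^--h>T_j-2h$, so she is eligible at $(x_A;T-2h)$.

Second, discard the men in each cell $A$ whose partner is among the top $2d'q$ such women. Distinct men have distinct partners, so this removes at most $2d'qN$ men. The others satisfy $U_i^+\le\overline F_A+h$.

Third, in each cell with $\underline F_A>0$, discard the men who form no lucky pair with the $q$ women defining $\underline F_A$. For a fixed choice of $q$ women per cell, these events are independent across men and have probability at most $h$. There are at most $m^{qN}$ choices. By Hoeffding's maximal inequality, the expected share discarded is at most $h+\sqrt{qN\ln m/(2n)}$. Stability of the women-optimal matching gives $U_i^-\ge\underline F_A-2h$ for the others.

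Each remaining man in $A$ has $U_i^+-U_i^-\le(\overline F_A-\underline F_A)_++3h$. The empirical masses of the cells differ from their true masses by at most $\sqrt{N/n}$ in total expected absolute value. The mirror version of \eqref{eq:bracket} therefore yields
\[
\E[\Gap_X]\le\frac{m\,\E[\Gap_Y]}{nh}+\frac{2d'qN}n+\sqrt{\frac{qN\ln m}{2n}}+\sqrt{\frac Nn}+Ch.
\]
By part~1, applied conditionally on the men, all terms but the last vanish when $k\to\infty$ with $m/n$ bounded. Since $h$ was arbitrary, the proof is complete. \qed

\subsection{Proofs for the examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
Split the men as evenly as possible between $X_1$ and $X_2$. Let $\nu$ be uniform within each interval, with mass $k/m$ on $Y_0$ and the rest divided equally between $Y_1$ and $Y_2$. The probability that exactly $k$ women fall in $Y_0$ tends to $e^{-k}k^k/k!\ge1/(e\sqrt k)$. On this event, the other $n$ women form a balanced market with the men, and with conditional probability tending to one each group has $n/2+o(n)$ members. Both matchings from Section~\ref{sec:motivation} remain stable when the women in $Y_0$ are left single, since men rank them last. Hence $\liminf\E[\Gap_Y]\ge0.3/(e\sqrt k)\ge1/(10\sqrt k)$.
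\end{proof}

\begin{proof}[Proof of the claim in Example~\ref{ex:peaks}]
Take $\lfloor n/3\rfloor$ disjoint windows of length $1/n$ in $[1/3,2/3]$. Call a window \emph{good} if two conditions hold.
\begin{enumerate}
\item It contains exactly four agents, all in its middle third: one man and one woman of each label. Each man is closer to the woman with his own label.
\item Scanning outward from the window in either direction, after each agent the women seen so far strictly outnumber the men.
\end{enumerate}
The first condition has probability bounded away from zero. Given it, the second has probability tending to $(1/3)^2$ by the ballot theorem, because the ratio of women to men on each side of the window tends to two.

Fix a good window and run men-proposing deferred acceptance without its four agents. Assign to each man the closed interval centered at his location that just reaches his partner. Every woman in the union of these intervals has received a proposal, so she is matched to a man in the same connected component. Each component thus contains at least one man and no more women than men. By the second condition, no component meets the window. So no outside man prefers a woman in the window to his partner.

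The two men in the window rank its two women first. Of the two ways to match these four agents, one gives both men their first choice, and the other gives each woman the better of the two men. Both therefore extend the outside matching to a stable matching, and each of the two women has $V_j^+-V_j^-\ge0.3$. The expected number of good windows is of order $n$, which proves the claim.
\end{proof}

\end{document}
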